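# Quartic Speedup from Encounters: Team Size and Communication Range in Episodic Learning with Hidden States

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the number of episodes needed to learn a finite partially observed Markov decision process depends on the size $N$ of the team that explores it. The agents start each episode at a common origin and move independently. They never see their states, but they detect which teammates share their state. For every $N\ge2$, and with no observability assumption, $1+(N\epsilon^2)^{-1}+(N\epsilon)^{-4}$ episodes suffice to find an $\epsilon$-optimal single-agent policy, up to a factor polynomial in the model dimensions and $\log(N/\epsilon)$. The same expression is a lower bound, up to logarithms, once the horizon and the number of states exceed a constant times $\log(1/\epsilon)$. In this sense the speedup is quartic up to $N=\epsilon^{-2/3}$ and linear from there to $N=\epsilon^{-2}$. For noisy links with known symmetric link probabilities, we characterize the channels on which some team can learn every model from polynomially many trajectories. The guarantees are statistical, not computational.**

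***Index Terms*—Partially observed Markov decision processes, parallel exploration, sample complexity, sensor networks, multi-agent learning.**

## I. Introduction

We study a team of mobile agents that explore one unknown environment in parallel and hear each other only at close range. Pennesi and Paschalidis [1] proposed a distributed actor-critic algorithm for such teams. Their analysis is asymptotic and leaves open two questions raised by their experiments. How much does a team gain from its size, and what is the role of the communication radius?

For observed states, later work established speedups linear in the number $N$ of agents (e.g., [2], [3]). In episodic problems nothing more is possible, since one agent can imitate $N$ agents one after another. In the network of [1], however, who hears whom depends on where the agents are. When an agent cannot observe its own state, a link is itself a measurement, and the imitation argument fails.

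We answer both questions for episodic *Partially Observed Markov Decision Processes (POMDPs)*. Suppose that two agents are linked exactly when they occupy the same hidden state. Our main result is the following law for the worst-case number of episodes needed to find an $\epsilon$-optimal single-agent policy.

| Team size | Episodes |
|---|---|
| $2\le N\le\epsilon^{-2/3}$ | $(N\epsilon)^{-4}$ |
| $\epsilon^{-2/3}\le N\le\epsilon^{-2}$ | $(N\epsilon^2)^{-1}$ |
| $N\ge\epsilon^{-2}$ | $1$ |

The entries omit factors polynomial in the model dimensions and $\log(N/\epsilon)$. The upper bound holds for every finite POMDP. The lower bound needs a horizon and a number of states of order at least $\log(1/\epsilon)$. In the middle regime the team uses about $\epsilon^{-2}$ trajectories in total, which is necessary even when the states are visible.

For noisy links we identify one parameter of the channel, its *contrast*. A number of trajectories polynomial in the inverse contrast suffices, while zero contrast forces a number exponential in the horizon for every team size. On a unit grid with hidden positions, the disc model of [1] has positive contrast if and only if the radius is less than one.

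A single agent may need exponentially many episodes to learn a POMDP [4]. Known polynomial bounds rely on informative observations [5], on states revealed in hindsight [6], or on repeated observations of distinguishable states [7]. Conditional queries play a similar role for hidden Markov models [8]. Encounters are a function of the hidden states, so they are weaker feedback than that of [6]. The closest earlier work is by Bender and Slonim [9], who showed that two robots that recognize their meetings can map a deterministic unlabeled directed graph; see also [10]. These results do not quantify the value of a larger team or treat noisy links.

Our proofs borrow tests from predictive state representations [11], collision statistics from distribution testing [12], and likelihood arguments from [5]. We also use barycentric spanners [13], which were applied to POMDP exploration in [14]. The main new step is to use an encounter twice. It compares the state distributions produced by two pasts, and it compares the values of two futures started from one state. The two resulting errors enter the final bound only through their product, as in doubly robust estimation [15].

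Sec. II sets up the model. Sec. III presents the learning method and proves the upper bound. Sec. IV proves the matching lower bound, Sec. V treats the communication range, and Sec. VI concludes.

**Notational Conventions:** Vectors are boldface columns and a prime denotes transposition. The unit vector of state $x$ is $\mathbf 1_x$, and $\|\cdot\|$ is the maximum norm. Bars, hats and stars mark quantities computed in the models $\bar\theta$, $\hat\theta$ and $\theta^*$.

## II. Preliminaries

Let $\mathscr X,\mathscr U,\mathscr Y$ be finite sets of states, actions and observations, of known sizes $S$, $A\ge2$ and $O$. An *episode* has $H$ steps, and all $N$ agents start it at the origin $\mathbf 0\in\mathscr X$. In step $h$, an agent at state $s$ that takes action $u$ observes $y$ and moves to $x$ with probability $p_h(y,x|s,u)$, independently of the other agents. The collection $\theta=(p_h)$ is a *model*. The true model $\theta^*$ is arbitrary and unknown.

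The state $x_h^i$ of agent $i$ after step $h$ is never observed. Each pair of agents does obtain a link indicator $I_h^{ij}\in\{0,1\}$. Until Sec. V we assume the following.

**Assumption A** *For all $h$ and $i\ne j$, we have $I^{ij}_h=1$ if and only if $x_h^i=x_h^j$.*

A *letter* is a pair $z=(u,y)$, and a *word* $\tau=z_1\cdots z_l$ is a piece of one agent's history. A *policy* $\pi$ selects each action at random given the preceding letters. We write $\pi(\tau)=\prod_j\pi(u_j|z_1\cdots z_{j-1})$. The reward is a known $[0,1]$-valued function of an agent's full word. A policy is *$\epsilon$-optimal* if its expected reward is within $\epsilon$ of that of the best policy. Links are thus used for learning, and the learned policy is executed without them.

Our lower bounds allow the learner to choose every action using everything the team has seen. Our method needs only that the agents pool their records at the origin between episodes.

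A *test* of length $l$ is a function $g$ on words of length $l$ with $|g|\le\pi$ for some policy $\pi$. To *run* $g$, an agent follows $\pi$ and records the *score* $g(\tau)/\pi(\tau)\in[-1,1]$. Tests of length zero are the scalars in $[-1,1]$. A mixture of policies is equivalent to a policy, so the tests of a given length form a compact, convex, symmetric set.

We identify a word with its indicator function and write $gk$ for the function $\tau\zeta\mapsto g(\tau)k(\zeta)$. Words and concatenations of tests are tests. If $|g|\le\pi$, then $\zeta\mapsto g(\tau\zeta)$ is $\pi(\tau)$ times a test. A test on steps $1,\dots,h$ is a *prefix test at level $h$*. A test on steps $h+1,\dots,H$ is a *suffix test at level $h$*.

Let $J(G)$ be the expected score of a test $G$ of length $H$, and define
$$d(\theta,\bar\theta)=\max_G|J(G)-\bar J(G)|.$$
This is the largest $\ell_1$ distance between the laws of an agent's history under a common policy. If $d(\theta^*,\hat\theta)\le\epsilon$, then for every reward function an optimal policy of $\hat\theta$ is $\epsilon$-optimal in $\theta^*$.

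We measure each state on the scale at which it can be reached. Fix $\nu\in(0,1]$ and put
$$m_h(x)=\max\{\nu,\ \max_\pi \mathbf P^\pi[x_h=x]\},\qquad 
\mathbf L_h^{z}(x,s)=p_h(y,x|s,u)\frac{m_{h-1}(s)}{m_h(x)}.$$
For a word $\sigma$ on steps $j+1,\dots,l$, let $\mathbf L_\sigma=\mathbf L_l^{z_l}\cdots\mathbf L_{j+1}^{z_{j+1}}$. Every policy $\pi$ on these steps satisfies
$$\sum_\sigma\pi(\sigma)\mathbf L_\sigma(x,s)=\mathbf P^\pi[x_l=x|x_j=s]\,\frac{m_j(s)}{m_l(x)}\le1. \tag{1}$$
This is clear if $m_j(s)=\nu$. Otherwise, precede $\pi$ by a policy that reaches $s$ with probability $m_j(s)$. In particular, all entries of $\mathbf L_h^z$ lie in $[0,1]$.

For a prefix test $g$ and a suffix test $k$ at level $h$, define vectors in $[-1,1]^S$ by
$$\mathbf v(g)_x=\frac{\mathbf E[\text{score}\cdot1\{x_h=x\}]}{m_h(x)},\qquad 
\mathbf w(k)_x=m_h(x)\,\mathbf E[\text{score}\,|\,x_h=x].$$
These are a scaled signed state distribution and a scaled value function. We have
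$$\mathbf v(g)=\sum_\tau g(\tau)\mathbf L_\tau\mathbf 1_{\mathbf 0},\qquad 
\mathbf w(k)'=\sum_\zeta k(\zeta)\,\mathbf m_H'\mathbf L_\zeta,\qquad 
J(gk)=\mathbf w(k)'\mathbf v(g).$$
We extend $\mathbf v$, $\mathbf w$ and $J$ linearly to all functions on words.

Every compact set of vectors contains a *barycentric spanner* [13]. This is a basis of its span in which every vector of the set has coordinates in $[-1,1]$. A basis of maximal volume is one.

## III. The Encounter-Based Learning Method

Let $N\ge2$ and $\nu=1/N$. The method has a batch size $n$ and runs for $T=\lfloor4HS\log_2(SNn)\rfloor+1$ rounds. Each round consists of a critic update, which fits a model, and an actor update, which selects new behaviors. The names are by analogy with [1]; no gradients are used.

For $h=1,\dots,H$ the team keeps a pool $\mathscr P_h$ of prefix tests and a pool $\mathscr S_h$ of suffix tests. Each pool starts with one arbitrary test, except that $\mathscr S_H$ starts as $\{1\}$. We also set $\mathscr P_0=\{1\}$ and $\mathscr S_{H+1}=\emptyset$. The *extended pools* are
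$$\mathscr P_h^+=\mathscr P_h\cup\{gz: g\in\mathscr P_{h-1},\ z\text{ a letter}\},\qquad
\mathscr S_h^+=\mathscr S_h\cup\{zk: k\in\mathscr S_{h+1},\ z\text{ a letter}\}.$$

### A. Critic update

In the *level-$h$ experiment*, each agent independently draws a uniform test from $\mathscr P_h^+$ and a uniform test from $\mathscr S_h^+$, and runs one after the other. The record consists of the drawn tests, the agents' words, and the links after step $h$. Let $\mathbf Q_h$ be its law under $\theta$.

The team performs each of the $H$ experiments $n$ times. It then computes the maximum likelihood estimate $\hat\theta$ from this round's records. The maximum is taken over the finite set $\Theta$ of models whose probabilities are multiples of $1/D$, where $D=2NnH^2SO$.

### B. Actor update

Let $g$ be a prefix test at level $h$, let $\bar\theta$ be a model, and fix a state $x$. For $0\le j\le h$ and $s\in\mathscr X$ define
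$$g_{j,s}(\tau)=\sum_\sigma g(\tau\sigma)\bar{\mathbf L}_\sigma(x,s),\qquad g_{j,s,z}(\tau)=g_{j,s}(\tau z)\quad(j\ge1), \tag{2}$$
where $\sigma$ covers steps $j+1,\dots,h$. By (1), $g_{j,s,z}$ is a prefix test at level $j-1$. These tests, over all $x,j,s,z$, are the *$\bar\theta$-descendants* of $g$.

For a suffix test $k$ at level $h$ and $h\le j\le H$, define likewise
$$k_{j,s}(\zeta)=\sum_\sigma k(\sigma\zeta)\bar{\mathbf L}_\sigma(s,x),\qquad k_{j,s,z}(\zeta)=k_{j,s}(z\zeta)\quad(j<H), \tag{3}$$
where $\sigma$ covers steps $h+1,\dots,j$. By (1) and convexity, the descendant $k_{j,s,z}$ is a suffix test at level $j+1$.

At each level $h\ge1$, the actor chooses at most $S$ prefix tests whose vectors form a barycentric spanner of $\{\hat{\mathbf v}(g):g\text{ a test}\}$. It does the same for suffix tests and $\hat{\mathbf w}$. It adds the chosen tests and all their $\hat\theta$-descendants to the pools of their levels.

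After $T$ rounds, the method considers the $d$-balls that are centered at one of the estimates and contain more than half of the estimates. It outputs the center of the smallest one.

### C. Convergence

**Theorem III.1 (Upper Bound)** *There is an absolute constant $c$ with the following property. Let Assumption A hold, and let $N\ge2$ and $\epsilon,\eta\in(0,1/2)$. For a suitable $n$, the method uses at most*
$$\Big(HSAO\log\frac N{\epsilon\eta}\Big)^{c}\Big(1+\frac1{N\epsilon^2}+\frac1{(N\epsilon)^4}\Big)$$
*episodes. For every $\theta^*$, its output is within $d$-distance $\epsilon$ of $\theta^*$ with probability at least $1-\eta$.*

Put $B=HSAO\log(2Nn/\eta)$. We write $a\lesssim b$ if $a\le B^cb$ for an absolute constant $c$. Only a fixed number of such estimates will be composed. The number of rounds and all pool sizes are $\lesssim1$. Define
$$\rho=\Big(\frac2n\log\frac{2T|\Theta|}\eta\Big)^{1/4},\qquad \beta=\frac\rho{\sqrt N}+\frac1N .$$
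Since $|\Theta|\le(D+1)^{HS^2AO}$, we have $1/n\le\rho^4\lesssim1/n$.

A *combination* $\sum a_gg$ of tests has *weight* $\sum|a_g|$. A combination of an extended pool is *admissible* if its weight is at most $6S^3AO$.

A *$\gamma$-approximant* of a prefix test $g$ in $\theta$ is a combination $g^\flat$ of the unextended pool of its level, of weight at most $2S^2$, with $\|\mathbf v(g-g^\flat)\|\le\gamma$. For suffix tests we use $\mathbf w$. A scalar is always taken as its own approximant.

Let $\mathsf h^2(\mathbf Q,\bar{\mathbf Q})=\sum(\sqrt{\mathbf Q}-\sqrt{\bar{\mathbf Q}})^2$ be the squared Hellinger distance.

**Lemma III.2 (Likelihood)** *With probability at least $1-\eta$, we have $\mathsf h(\mathbf Q_h^*,\hat{\mathbf Q}_h)\le\rho^2$ in every round and at every level.*

*Proof:* Condition on the earlier rounds. The likelihood $\mathcal L_\theta$ of the current round is a homogeneous polynomial of degree $NnH^2$ in the model probabilities, with nonnegative coefficients. Let $\xi=1/(2NnH^2)$. Round the entries of $(1-\xi)\theta^*$ up to multiples of $1/D$ and distribute the remaining mass. This gives a model in $\Theta$ whose likelihood is at least $(1-\xi)^{NnH^2}\mathcal L_{\theta^*}\ge\mathcal L_{\theta^*}/2$. Hence $\mathcal L_{\hat\theta}\ge\mathcal L_{\theta^*}/2$.

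For fixed $\theta$, Markov's inequality applied to $\sqrt{\mathcal L_\theta/\mathcal L_{\theta^*}}$ gives
$$\mathbf P[\mathcal L_\theta\ge\mathcal L_{\theta^*}/2]\le\sqrt2\prod_h\big(1-\tfrac12\mathsf h^2(\mathbf Q_h^*,\mathbf Q_h)\big)^n.$$
This is at most $\sqrt2e^{-n\rho^4/2}$ if $\theta$ violates the claim. A union bound over $\Theta$ and the rounds finishes the proof. ■

If $\mathsf h^2\le1/2$, every statistic $Z$ satisfies
$$|\mathbf EZ-\bar{\mathbf E}Z|\le2\mathsf h\,(\operatorname{Var}Z+\overline{\operatorname{Var}}\,Z)^{1/2}. \tag{4}$$
Indeed, let $t$ be the left side and center $Z$ at the midpoint of its two means. The Cauchy–Schwarz inequality gives $t^2\le2\mathsf h^2(\operatorname{Var}Z+\overline{\operatorname{Var}}\,Z+t^2/2)$, which implies (4).

Let $q_h$ be the law of an agent's state after step $h$ of the level-$h$ experiment. Then $q_h\le m_h$. The coverage of the pools is measured by
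$$\Gamma=\max_{h,x}\frac{m_h(x)}{\max\{q_h(x),1/N\}}\in[1,N].$$

**Lemma III.3 (Encounter Statistics)** *Suppose $\mathsf h(\mathbf Q_h,\bar{\mathbf Q}_h)\le\rho^2\le1/2$. All admissible combinations $f$ of $\mathscr P_h^+$ and $k$ of $\mathscr S_h^+$ satisfy:*

(a) $\|\bar{\mathbf v}(f)\|\lesssim\Gamma\|\mathbf v(f)\|+\rho$;

(b) $\|\bar{\mathbf w}(k)\|\lesssim\bar\Gamma\,(\|\mathbf w(k)\|+\beta)$;

(c) $|J(fk)-\bar J(fk)|\lesssim\rho^2/\sqrt N$.

*Proof:* We omit the index $h$. After dividing $f=\sum a_gg$ by a factor $\lesssim1$, we may assume that $|\mathscr P^+||a_g|\le1$ for all $g$. If agent $i$ draws $g$, let $\varphi_i$ be $|\mathscr P^+|a_g$ times its prefix score. Scale $k$ in the same way and define $\chi_i$ from the suffix score.

The triples $(x^i,\varphi_i,\chi_i)$ are i.i.d., and $|\varphi_i|,|\chi_i|\le1$. The two labels are independent given $x^i$, with
$$\mathbf E[\varphi_i1\{x^i=x\}]=m(x)\mathbf v(f)_x,\qquad \omega(x):=\mathbf E[\chi_i|x^i=x]=\frac{\mathbf w(k)_x}{m(x)} .$$

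(a) The links partition the agents by state. In each block with at least two members, multiply the labels $\varphi$ of the two lowest-numbered members. Let $Z$ be the sum of these products. Then $|Z|\le S$. Conditioning on all states gives
$$\mathbf EZ=\sum_{x:\,q(x)>0}\mathbf P[\mathrm{Bin}(N,q(x))\ge2]\,\frac{m(x)^2\mathbf v(f)_x^2}{q(x)^2}.$$
The binomial probability is at most $\min\{1,Nq\}^2$. Splitting the agents into two groups of size at least $N/3$ shows that it is at least $(1-e^{-Nq/3})^2\ge\min\{1,Nq\}^2/16$. Since $m\ge\max\{q,1/N\}$ in each model,
$$\|\bar{\mathbf v}(f)\|^2\le16\,\bar{\mathbf E}Z,\qquad \mathbf EZ\le S\Gamma^2\|\mathbf v(f)\|^2 .$$
By (4), the two means differ by at most $3S\rho^2$.

(b) Let $Z=\binom N2^{-1}\sum_{i<j}\chi_i\chi_jI^{ij}$. Its mean is $\kappa=\sum_xq(x)^2\omega(x)^2\le S\|\mathbf w(k)\|^2$. Two summands that share one index have covariance at most $\sum_xq(x)^3\omega(x)^2\le\kappa$, and summands with disjoint indices are independent. Hence $\operatorname{Var}Z\le4\kappa/N+4/N^2$. By (4),
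$$\bar\kappa-\kappa\le4\rho^2\sqrt{\frac{\kappa+\bar\kappa}N}+\frac{6\rho^2}N\le\frac{\kappa+\bar\kappa}2+\frac{10\rho^2}N .$$
Thus $\bar\kappa\le3\kappa+20\rho^2/N$. The claim follows from
$$|\bar{\mathbf w}(k)_x|=\bar m(x)|\bar\omega(x)|\le\bar\Gamma(\sqrt{\bar\kappa}+1/N).$$

(c) Apply (4) to $Z=N^{-1}\sum_i\varphi_i\chi_i$, which has mean $J(fk)$ and variance at most $1/N$. ■

Lemma III.3 concerns only behaviors that were tried. The next lemma extends it to other tests, with errors that add over the steps and do not compound.

**Lemma III.4 (Transfer)** *Suppose that $\|\bar{\mathbf v}(f)\|\lesssim\Lambda\|\mathbf v(f)\|+\xi$ for all admissible $f$ at all levels. Let a prefix test $g$ and all its $\bar\theta$-descendants have $\gamma$-approximants in $\theta$. Then the approximant of $g$ also satisfies*
$$\|\bar{\mathbf v}(g-g^\flat)\|\lesssim\Lambda\gamma+\xi.$$
*The same holds for suffix tests, with $\mathbf w$ in place of $\mathbf v$.*

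*Proof:* Let $g$ have level $h$ and fix $x$. For $1\le j\le h$, definition (2) gives
$$g_{j,s}=\sum_zg_{j,s,z}\,z,\qquad g_{j-1,s}=\sum_{r,z}\bar{\mathbf L}_j^z(r,s)\,g_{j,r,z}. \tag{5}$$
Replace every descendant in these two sums by its approximant. Call the results $f^+_{j,s}$ and $f_{j-1,s}$, and put $f_{h,s}=1\{s=x\}g^\flat$. Then
$$\sum_s\bar{\mathbf v}(f^+_{j,s})_s=\sum_{s,r,z}\bar{\mathbf L}_j^z(s,r)\,\bar{\mathbf v}(g_{j,s,z}^\flat)_r=\sum_r\bar{\mathbf v}(f_{j-1,r})_r .$$
Scalars are their own approximants, so $\sum_s\bar{\mathbf v}(f_{0,s})_s=\bar{\mathbf v}(g)_x$. Telescoping yields
$$\bar{\mathbf v}(g-g^\flat)_x=\sum_{j=1}^h\sum_s\bar{\mathbf v}(f^+_{j,s}-f_{j,s})_s. \tag{6}$$
Each difference in (6) is a combination of $\mathscr P_j^+$ of weight at most $4S^3AO$. In $\theta$, the vectors of both $f^+_{j,s}$ and $f_{j,s}$ are within $SAO\gamma$ of $\mathbf v(g_{j,s})$, because all entries of $\mathbf L$ and $\bar{\mathbf L}$ lie in $[0,1]$. The hypothesis therefore bounds each of the at most $HS$ terms by $\lesssim\Lambda\gamma+\xi$.

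For a suffix test, (3) gives
$$k_{j,s}=\sum_zz\,k_{j,s,z},\qquad k_{j+1,s}=\sum_{r,z}\bar{\mathbf L}_{j+1}^z(s,r)\,k_{j,r,z}.$$
These are the identities (5) with time reversed and matrices transposed. The same telescoping runs from level $h$ to level $H$, where the tests are scalars and $\sum_s\bar{\mathbf w}(k_{H,s})_s=\bar{\mathbf w}(k)_x$. ■

**Lemma III.5 (Product of Errors)** *Suppose that every prefix test has a common $\gamma_1$-approximant in $\theta$ and $\bar\theta$, and every suffix test has a common $\gamma_2$-approximant. Suppose also that $|J(fk)-\bar J(fk)|\le\gamma_3$ for all admissible $f,k$ of equal level. Then*
$$d(\theta,\bar\theta)\lesssim\gamma_1\gamma_2+\gamma_3.$$

*Proof:* Stack the two models as $\mathbf V=(\mathbf v,\bar{\mathbf v})$ and $\mathbf W=(\mathbf w,-\bar{\mathbf w})$. Then $\mathbf W(k)'\mathbf V(f)=J(fk)-\bar J(fk)$.

Let $\mathscr B_h$ be a set of at most $2S$ prefix tests whose vectors form a barycentric spanner of $\{\mathbf V(g)\}$ at level $h$, with $\mathscr B_0=\{1\}$. Write $\mathbf V(f)=\sum_{b\in\mathscr B_h}\alpha_b(f)\mathbf V(b)$. Each $\alpha_b$ is linear and is bounded by one on tests.

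Fix a test $G$ of length $H$, with $|G|\le\pi$. For $b\in\mathscr B_h$ put
$$k_{h,b}(\zeta)=\sum_\tau\alpha_b(\tau)G(\tau\zeta).$$
The sum $\sum_\tau\pi(\tau)|\alpha_b(\tau)|$ is the value of $\alpha_b$ on the test $\tau\mapsto\pi(\tau)\operatorname{sgn}\alpha_b(\tau)$, so it is at most one. By convexity, $k_{h,b}$ is a suffix test. Define
$$F_h=\sum_{b\in\mathscr B_h}\mathbf W(k_{h,b})'\mathbf V(b^\flat).$$
Then $F_0=J(G)-\bar J(G)$. Also $|F_H|\le2S\gamma_3$, because the $k_{H,b}$ are scalars.

Appending a letter acts linearly on $\mathbf V$. Hence $\alpha_a(\tau z)=\sum_{b\in\mathscr B_{h-1}}\alpha_b(\tau)\alpha_a(bz)$ for $a\in\mathscr B_h$. Writing $k_{b,z}$ for the test $\zeta\mapsto k_{h-1,b}(z\zeta)$, we obtain $k_{h,a}=\sum_{b,z}\alpha_a(bz)k_{b,z}$. Consequently,
$$F_{h-1}-F_h=\sum_{b\in\mathscr B_{h-1}}\sum_z\mathbf W(k_{b,z})'\mathbf V(f_{b,z}),\qquad f_{b,z}=b^\flat z-\sum_{a\in\mathscr B_h}\alpha_a(bz)\,a^\flat .$$
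The combination $f_{b,z}$ is admissible. Its vector would be zero if the approximants were replaced by the tests themselves, so $\|\mathbf V(f_{b,z})\|\le3S\gamma_1$. Splitting $k_{b,z}$ into its approximant and a remainder bounds each summand by $\gamma_3+6S^2\gamma_1\gamma_2$. Over all levels there are at most $2HSAO$ summands. ■

Put $\lambda=1/(Nn)$. Call a round *good* if every test added by its actor update has a $2\lambda$-approximant in $\theta^*$, of weight at most $2S$, from the pools used in that round's experiments.

**Lemma III.6 (Progress)** *More than half of the rounds are good.*

*Proof:* For each of the $2H$ pools at levels $1,\dots,H$, keep a basis of $\mathbb R^S$, initially $\{\lambda\mathbf 1_x\}$. Each basis will consist of initial vectors and true vectors of pool members.

Suppose the true vectors of all tests added in a round have coordinates in $[-2,2]$ in the current bases. Dropping the initial vectors from these expansions shows that the round is good. Otherwise, exchange one offending vector into its basis. This at least doubles the absolute determinant, which starts at $\lambda^S$ and never exceeds $S^{S/2}$. Thus at most $2HS\log_2(S/\lambda)<T/2$ rounds are not good. ■

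*Proof of Theorem III.1:* Assume the event of Lemma III.2, and let $n\ge B^{c_0}$ for a large absolute constant $c_0$. Fix a good round. We use the pools of its experiments throughout.

*Step 1: prefixes in the estimate.* Apply Lemmas III.3(a) and III.4 with $(\theta,\bar\theta)=(\theta^*,\hat\theta)$, using only $\Gamma^*\le N$. Each prefix spanner test $b$ chosen by the actor satisfies
$$\|\hat{\mathbf v}(b-b^\flat)\|\lesssim N\lambda+\rho\lesssim\rho.$$
Expanding in the spanner, every prefix test has an approximant in $\hat\theta$ with error $\lesssim\rho$.

*Step 2: coverage.* If all prefix tests have $\frac12$-approximants in a model, then $\Gamma\lesssim1$ in that model. To see this, let $m_h(x)>1/N$ and take as $g$ a policy that attains $m_h(x)$. Then $\mathbf v(g)_x=1$, so
$$\tfrac12m_h(x)\le m_h(x)\mathbf v(g^\flat)_x\le2S^2|\mathscr P_h^+|\,q_h(x).$$
By Step 1 and the choice of $c_0$, we get $\hat\Gamma\lesssim1$.

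*Step 3: prefixes in both models.* Apply Lemmas III.3(a) and III.4 with $(\theta,\bar\theta)=(\hat\theta,\theta^*)$. Step 1 supplies approximants for all tests, including their $\theta^*$-descendants. These same approximants therefore have error $\lesssim\rho$ in $\theta^*$. By Step 2, $\Gamma^*\lesssim1$.

*Step 4: suffixes.* Both coverage constants are now $\lesssim1$. Repeat Steps 1 and 3 for suffix tests, using Lemma III.3(b). Since $\lambda\le\beta$, every suffix test has a common approximant in the two models with error $\lesssim\beta$.

Lemmas III.3(c) and III.5 now give
$$d(\theta^*,\hat\theta)\lesssim\rho\beta+\frac{\rho^2}{\sqrt N}\lesssim\frac1{\sqrt{Nn}}+\frac1{Nn^{1/4}}. \tag{7}$$
Let $R$ be the resulting bound. By Lemma III.6, more than half of the estimates are within $R$ of $\theta^*$. The selected ball therefore has radius at most $2R$ and contains one of them. Its center is within $3R$ of $\theta^*$.

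Finally, let $B_0=HSAO\log(N/(\epsilon\eta))$ and take
$$n=\big\lceil B_0^{c_1}\big(1+(N\epsilon^2)^{-1}+(N\epsilon)^{-4}\big)\big\rceil.$$
Then $B$ is at most an absolute constant times $c_1B_0^2$. For a large absolute constant $c_1$, we thus have $n\ge B^{c_0}$ and $3R\le\epsilon$. The method uses $THn\lesssim n$ episodes. ■

## IV. The Limits of Parallel Exploration

### A. A class of lock problems

We adapt the combination lock of [4]. Let $H=\ell+2$ and fix a secret code in $\mathscr U^\ell$. In the first step an agent enters the *open* state of the lock with probability $\mu$. During the next $\ell$ steps it stays there as long as its actions match the code. Otherwise it moves permanently to the *shut* state.

In the last step no agent moves, and exactly those at the open state of the lock observe $1$. All other observations are $0$, and the reward is the last observation. The value of a policy is $\mu$ times its probability of playing the code. If $\epsilon\le\mu/3$, a policy is therefore $\epsilon$-optimal for at most one code.

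In the lower bounds, $n$ denotes the total number of episodes.

**Lemma IV.1** *Let $\epsilon\le\mu/3$. Suppose that, when all observations are replaced by $0$, the law of the learner's transcript and output is within total variation $1/4$ of a law $\mathbf P^0$ that does not depend on the code. If the learner finds an $\epsilon$-optimal policy with probability at least $3/4$ for every code, then $nN+1\ge A^\ell/2$.*

*Proof:* For each code, consider the event that some agent plays it or that the output is $\epsilon$-optimal for it. Suppressing observations changes nothing until the code is played. The event therefore has probability at least $3/4$ with suppressed observations, and at least $1/2$ under $\mathbf P^0$. Each outcome belongs to at most $nN+1$ of these $A^\ell$ events. ■

For $N=1$ and $\mu=1$, this recovers the exponential bound of [4].

### B. The matching lower bound

A team can open a lock by watching when two agents separate inside it. We hide these events among decoys.

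**Theorem IV.2 (Lower Bound)** *Let Assumption A hold, $0<\epsilon\le1/8$ and $\ell=\lceil4\log_2(1/\epsilon)\rceil$. Let $S\ge2\ell+3$, $H\ge\ell+2$ and $A,O\ge2$, and let the reward be the indicator that the last observation is $1$. Suppose a learner with $N$ agents and $n$ episodes finds an $\epsilon$-optimal policy with probability at least $3/4$ in every model. Then*
$$n\ge\max\Big\{1,\ \frac1{200N\epsilon^2},\ \frac{10^{-6}}{\ell^8(N\epsilon)^4}\Big\}.$$

*Proof:* By adding unused states, idle steps and duplicate actions, it suffices to treat $S=2\ell+3$, $H=\ell+2$ and $A=O=2$.

For the second term, let the agents stay at the origin. Let the two final actions yield reward $1$ with probabilities $\frac12+2\epsilon$ and $\frac12-2\epsilon$, in an unknown order. An $\epsilon$-optimal policy identifies the order. Each trajectory contributes at most $86\epsilon^2$ to the relative entropy between the two cases. By Pinsker's inequality the total must be at least $1/2$. This proves the second term, and also $n\ge1$.

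For the third term, suppose that $1\le n\le10^{-6}\ell^{-8}(N\epsilon)^{-4}$. Use $\ell+1$ *sites*, each with an open and a shut state. One site is the lock, entered with probability $\mu=3\epsilon$. Each of the other $\ell$ sites is a *decoy*, entered at its open state with probability $\mu_d=1/(2\ell N)$. All remaining agents stay at the origin.

An agent at a decoy moves to its shut state at one of the $\ell$ lock steps or never. These $\ell+1$ possibilities are equally likely, whatever the actions. Time-dependent transition probabilities implement this rule.

Suppress the observations and give the learner the following data, which determine all links:

1) the set of agents at the origin;
2) the partition of the other agents by site, without the names of the sites;
3) the current open or shut status of every agent that shares its site with another agent.

Let $\mathbf P^0$ be the law obtained when the lock behaves like a decoy but is still entered with probability $\mu$.

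In one episode, all decoys are occupied with probability at most $(N\mu_d)^\ell\le2^{-\ell}\le\epsilon^4$. Modify the true process so that the lock behaves like a decoy whenever all $\ell+1$ sites are occupied. This changes its law by at most $n\epsilon^4<1/8$ in total variation.

Now condition on the earlier episodes, on the learner's random seed, and on items 1) and 2). These two items have the same law in the modified process and under $\mathbf P^0$. If the partition has $\ell+1$ blocks, the conditional laws of item 3) also agree.

Suppose it has $r\le\ell$ blocks. There are at least as many ways to assign all $r$ blocks to distinct decoys as to assign $r-1$ of them. Hence a given block $C$ is at the lock with conditional probability
$$P_C\le(\mu/\mu_d)^{|C|}=(6\ell N\epsilon)^{|C|}.$$
The likelihood ratio of item 3) with respect to $\mathbf P^0$ is
$$1+\sum_{|C|\ge2}P_C(\Lambda_C-1),$$
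where $\Lambda_C$ is the likelihood ratio given that $C$ is at the lock.

Under $\mathbf P^0$, the revealed shutting times are independent and uniform. Given that $C$ is at the lock, those outside $C$ are still independent and uniform. Hence $0\le\Lambda_C\le(\ell+1)^{|C|}$, however the actions are adapted. Since $\mathbf E^0\Lambda_C=1$, its variance is at most $(\ell+1)^{|C|}$.

Our assumption on $n$ implies $(6\ell N\epsilon)^2(\ell+1)<1$. By the triangle inequality in $L^2$, the conditional chi-square divergence is at most
$$\big[\ell\,(6\ell N\epsilon)^2(\ell+1)\big]^2\le5184\,\ell^8(N\epsilon)^4.$$
Relative entropy is at most the chi-square divergence. By the chain rule, the relative entropy over all $n$ episodes is below $1/32$. The modified process is thus within $1/8$ of $\mathbf P^0$ in total variation.

Lemma IV.1 now gives $nN+1\ge2^\ell/2\ge\epsilon^{-4}/2$. This contradicts $nN\le10^{-6}\epsilon^{-4}$. ■

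Theorems III.1 and IV.2 establish the table in Sec. I. The proof also explains the exponent four. Two agents enter the lock together with probability of order $(N\epsilon)^2$, and detecting this event against the decoys costs the inverse square of that probability.

## V. A Mobile Sensor Network with a General Communication Range

We now replace Assumption A by a noisy channel. Let $S\ge2$.

**Assumption B** *There is a known symmetric function $K:\mathscr X^2\to[0,1]$ such that, given the current states and the past, the links after step $h$ are independent with $\mathbf P[I_h^{ij}=1]=K(x_h^i,x_h^j)$.*

Define the *contrast* of the channel as
$$\Delta=\min_{x\ne s}\max\big\{|K(x,x)-K(x,s)|,\ |K(s,s)-K(x,s)|\big\}.$$

**Theorem V.1 (Channel Dichotomy)** *Under Assumption B the following hold.*

(a) *Let $\Delta>0$, $\epsilon,\eta\in(0,1/2)$ and $B_1=HSAO\log(1/(\epsilon\eta\Delta))$. For an absolute constant $c$, a team of at most $B_1^c\epsilon^{-2}\Delta^{-4}$ agents learns every model to $d$-distance $\epsilon$, with probability at least $1-\eta$, in at most $B_1^c\epsilon^{-4}$ episodes.*

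(b) *Let $H\ge3$ and $O\ge2$, with the reward of Theorem IV.2. If $N$ agents find a $\frac13$-optimal policy in $n$ episodes with probability at least $3/4$ in every model, then*
$$nN\ge\min\big\{A^{H-2}/2-1,\ (2H\Delta)^{-1/2}\big\}.$$

*In particular, for a fixed channel and $O\ge2$, some team can learn every model from a number of trajectories polynomial in $H,A,O,1/\epsilon$ if and only if $\Delta>0$.*

*Proof:* (a) Run the method of Sec. III with $\nu=1$, so that $m_h\equiv1$, and with batch size $n$. Lemmas III.2, III.3(c) and III.4–III.6 use neither Assumption A nor the value of $\nu$. We need a substitute for Lemma III.3(a). Suppose that $\rho^2\le1/2$ and
$$(N-3)\rho^2\Delta^4\ge32\log(4SN). \tag{8}$$

We compare agents $1$ and $2$ through their common neighbors with third agents, as is done in graphon estimation [16]. Let $\Psi$ be the indicator of the event
$$\max_{l\ge3}\Big|\frac1{N-3}\sum_{j\notin\{1,2,l\}}(I^{1j}-I^{2j})I^{lj}\Big|\le\frac{\rho\Delta^2}4 .$$
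Given $x^1=x$, $x^2=s$ and $x^l=r$, the summands are i.i.d. in $[-1,1]$ with mean
$$M(r)=\sum_{t\in\mathscr X}q(t)\big(K(x,t)-K(s,t)\big)K(r,t).$$
If $x=s$, then $M\equiv0$. If $x\ne s$ and $q(x),q(s)\ge\rho$, then
$$M(x)-M(s)=\sum_tq(t)\big(K(x,t)-K(s,t)\big)^2\ge\rho\Delta^2 .$$
In the latter case $|M(r)|\ge\rho\Delta^2/2$ for some $r\in\{x,s\}$. Some agent $l\ge3$ occupies this state except with probability $(1-\rho)^{N-2}$.

By Hoeffding's inequality and (8), whenever $q(x),q(s)\ge\rho$ we have $\Psi=1\{x=s\}$ except with conditional probability at most
$$2N\exp\big(-(N-3)\rho^2\Delta^4/32\big)\le\frac1{2S}.$$

Scale an admissible $f$ and define the labels $\varphi_i$ as in Lemma III.3. Write $\mathbf v=\mathbf v(f)$, so that $|\mathbf v_x|\le q(x)$. The statistic $Z=\varphi_1\varphi_2\Psi$ has mean
$$\mathbf EZ=\sum_{x,s}\mathbf v_x\mathbf v_s\,\mathbf P[\Psi=1|x^1=x,x^2=s].$$
Separating the pairs that involve a state with $q<\rho$, we obtain in every model
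$$\tfrac12\|\mathbf v\|_2^2-2S\rho\|\mathbf v\|_1\le\mathbf EZ\le\|\mathbf v\|_1^2 .$$
If $\mathsf h(\mathbf Q_h,\bar{\mathbf Q}_h)\le\rho^2$, the two means differ by at most $3\rho^2$ by (4). Therefore
$$\|\bar{\mathbf v}(f)\|\lesssim\|\mathbf v(f)\|+\rho .$$

Steps 1 and 3 of the proof of Theorem III.1 now apply with no coverage argument. In a good round, all prefix tests have common approximants with error $\lesssim\rho$. Zero is a common $1$-approximant of every suffix test. Lemma III.5 thus gives $d(\theta^*,\hat\theta)\lesssim\rho$, and the output satisfies the same bound.

Take $n=\lceil B_1^{c_1}\epsilon^{-4}\rceil$ and $N=\lceil B_1^{c_1}\epsilon^{-2}\Delta^{-4}\rceil$. For a large absolute constant $c_1$, the error is at most $\epsilon$. Condition (8) holds because $\rho^2\ge n^{-1/2}$.

(b) Let $x,s$ attain the minimum in the definition of $\Delta$. Use them as the open and shut states of a lock with $\mu=1$ and $\ell=H-2$. Every link probability is then within $\Delta$ of $K(x,s)$.

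Let $\mathbf P^0$ be the law in which all observations are $0$ and all links are independent with probability $K(x,s)$. Coupling the links one at a time bounds the total variation in Lemma IV.1 by $nHN^2\Delta/2$. This is at most $1/4$ if $nN\le(2H\Delta)^{-1/2}$, in which case the lemma gives $nN\ge A^{H-2}/2-1$. ■

As an application, let the hidden state be a node's position on a unit grid. In [1], two nodes are linked when their distance is at most a radius $\delta$.

For $\delta<1$ this is Assumption A, and Theorem III.1 applies. For $\delta\ge1$, adjacent cells give $\Delta=0$, and every team needs exponentially many trajectories in the worst case. This conclusion assumes that the nodes learn only whether a link is present and cannot measure distances.

Gradual fading avoids the obstruction. If $K(x,s)=\exp(-\|x-s\|_2^2/(2\delta^2))$, then $\Delta\ge1/(1+2\delta^2)$, and the cost in Theorem V.1(a) is polynomial in the range.

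## VI. Conclusions

For independent agents in an episodic problem with hidden states, proximity links change the value of parallel exploration. With exact encounters, the worst-case number of episodes is $1+(N\epsilon^2)^{-1}+(N\epsilon)^{-4}$ for all $N\ge2$. This holds up to factors polynomial in the model dimensions and logarithms, provided the horizon and the number of states are at least of order $\log(1/\epsilon)$. With noisy links, the contrast of the channel decides whether polynomially many trajectories suffice.

We have not optimized the dependence on $H,S,A,O$. The method is also not computationally efficient; exact planning in a known POMDP is already PSPACE-hard [17]. Extending the law to average-reward problems without returns to the origin, and to agents that deplete a shared reward as in [1], remains open.
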